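# Delay Thresholds: When the Row-Independence Test for Switched Networks Becomes Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched network that is stable without time-delays can lose its stability when its interactions are delayed. Reber and Webb showed that this cannot happen if every matrix assembled from the rows of the network's Lipschitz matrices has spectral radius less than one. We ask how long the delays must be before this test stops being conservative. We consider linear networks with $n$ elements, $m$ modes, arbitrary switching, and a separate time-varying delay of at most $L$ on each interaction, self-interactions included. The test is exact once $L\ge N-1$, where $N=\min(n,m)$ for nonnegative modes and $N=2\min(n,m)$ for modes of arbitrary sign. For $n\ge2$ neither threshold can be lowered. Below the threshold the test is conservative by a factor of at most $1.062\,N/(L+1)$, provided $L\ge1$ in the signed case, and the factor $1.062$ can be dropped when $L+1$ divides $N$. For fixed $m\ge2$ and $L$, whether a rational network has an exponentially growing orbit is decidable in polynomial time if $L\ge m-1$ (nonnegative modes) or $L\ge2m-1$ (signed modes), and is undecidable for every smaller $L$. The thresholds also extend to nonlinear networks on compact boxes that have monotone interactions and a shared fixed point.

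## 1. Introduction

The elements of a network seldom act on current information, and the rules by which they interact often change over time. The first effect is modeled by time-delays and the second by switching among a set of maps, called *modes*. Together they can do something that neither does alone: an element can combine, in a single update, values that its neighbors produced under different modes.

Reber and Webb [1] extended the notion of intrinsic stability to networks with both effects. They form the *row-independence closure* of the network's Lipschitz matrices, in which each row may be taken from a different mode. If every matrix in the closure has spectral radius less than one, then a shared fixed point attracts all orbits, under any switching and any bounded delays. In [1] the closure is a computational device. It replaces a joint spectral radius, which is hard to find, by an upper bound of Blondel and Nesterov [2], which is easy to find. For nonnegative matrices without delays this bound can be too large by a factor $\min(n,m)$, where $n$ is the number of elements and $m$ the number of modes, and by no more [2, 3].

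The goal of this paper is to answer the following question. *How much delay does a network need in order to realize its own row-independence closure?*

For linear networks we find the exact threshold. It is $\min(n,m)-1$ for nonnegative modes and, when $n\ge2$, it is $2\min(n,m)-1$ for signed modes (Main Result 1). We then bound how conservative the test can be at shorter delays (Main Result 2). This extends the Blondel–Nesterov bound to all delay lengths and, once a single step of delay is allowed, to signed matrices. Last, we show that for a fixed number $m\ge2$ of modes, one step of delay separates an undecidable stability problem from one that is solvable in polynomial time (Main Result 3).

For a single matrix $A$, the necessity of $\rho(|A|)<1$ for stability under all delays goes back to Chazan and Miranker [4]; see also [5, 6]. Row selections appear in the theory of positive switched systems as criteria for the existence of particular Lyapunov functions [7, 8]. Intrinsic stability has since been extended to random switching [9] and to continuous time [10]. On the computational side, stability of undelayed switched systems is NP-hard to decide [11] and boundedness is undecidable [12, 13]. Undecidability has been carried over to feedback loops with a switching delay [14] and recently to continuous time [15]. We know of no earlier work that finds the delay threshold for more than one mode, or that determines how the complexity depends on the delay bound.

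Section 2 defines delayed switched networks and the row radius. Section 3 gives the delay threshold and applies it to nonlinear networks. Section 4 treats delays below the threshold, and Section 5 treats computational complexity. Section 6 lists some remaining questions. The proofs are in the Appendix.

## 2. Switched Networks with Time-Delays

We use the model of [1], in which each interaction has its own delay.

**Definition 1 (Delayed Switched Network).** Let $M$ be a finite set of maps from $X=X_1\times\dots\times X_n$ to itself, and let $L\ge0$. An *$L$-orbit* of $M$ is a sequence $(\mathbf x^k)_{k\ge -L}$ in $X$ with
$$x_i^{k}=F_i^{(k)}\Big(x_1^{\,k-1-d_{i1}^{(k)}},\dots,x_n^{\,k-1-d_{in}^{(k)}}\Big)\qquad(k\ge1).\tag{1}$$
The modes $F^{(k)}\in M$ and the *delay distributions* $D^{(k)}=[d_{ij}^{(k)}]\in\{0,\dots,L\}^{n\times n}$ are arbitrary. The *window* at time $k$ is $\mathbf X^k=(\mathbf x^k,\dots,\mathbf x^{k-L})$.

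A linear network is given by a set $S$ of real $n\times n$ matrices. A mode $A\in S$ and a delay distribution $D$ then advance the window by a linear map $A_D$. Let $S_L$ be the finite set of these maps. Its *joint spectral radius* is
$$\overline\rho(S_L)=\lim_{k\to\infty}\max\{\|T_k\cdots T_1\|^{1/k}:T_1,\dots,T_k\in S_L\}.$$
Here and below $\|\cdot\|$ is the maximum norm, or the operator norm it induces. We call $S$ *$L$-stable* if $\overline\rho(S_L)<1$. This holds if and only if every $L$-orbit tends to $\mathbf 0$ [16].

**Definition 2 (Row Radius).** The *row-independence closure* $RI(S)$ consists of all matrices whose $i$th row is, for each $i$, the $i$th row of some member of $S$. The *row radius* of $S$ is
$$r(S)=\max\{\rho(|B|):B\in RI(S)\},$$
where $\rho$ is the spectral radius and absolute values are taken entrywise.

The row-independence test is the condition $r(S)<1$. The following facts about it are known.

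**Theorem 1 (The Row-Independence Test).** *Let $S$ be a finite set of real $n\times n$ matrices.*

*(i) For $\lambda>0$, we have $r(S)<\lambda$ if and only if some positive vector $\mathbf v$ satisfies $|A|\mathbf v<\lambda\mathbf v$ in every entry, for all $A\in S$ (see [2] and [8, Theorem 2.3]).*

*(ii) If $r(S)<1$, then $\overline\rho(S_L)\le r(S)^{1/(L+1)}$ for every $L$ (see [1, Main Result 3]).*

Throughout the paper $S$ has at most $m$ members and $p=\min(n,m)$. We treat two cases side by side:
$$N=\begin{cases}p&\text{in the nonnegative case, where all entries of all modes are nonnegative,}\\ 2p&\text{in the signed case, where the entries are arbitrary real numbers.}\end{cases}$$
The nonnegative case also concerns nonlinear networks. If $S$ is the Lipschitz set of such a network, then $S_L$ is the Lipschitz set of its delayed version, and $\overline\rho(S_L)<1$ is the stability certificate used in [1].

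## 3. The Delay Threshold

Our first result is a converse to Theorem 1(ii) that needs only delays of bounded length.

**Main Result 1 (The Delay Threshold).** *Let $r=r(S)$ and $L\ge N-1$. Then*
$$r^{1/(L+2-N)}\le\overline\rho(S_L)\le r^{1/(L+1)}\quad\text{if } r\le1,\qquad\qquad r^{1/N}\le\overline\rho(S_L)\le r\quad\text{if } r\ge1.$$
*In particular, $S$ is $L$-stable if and only if $r<1$. If $r\ge1$, an orbit that does not tend to $\mathbf 0$ is produced by switching with period $p$ and one constant delay distribution with entries at most $N-1$.*

*The threshold is sharp. In both cases, whenever $n\ge2$ and $N\ge2$, some set $S$ is $(N-2)$-stable but not $(N-1)$-stable.*

Thus a linear network that withstands delays of length $N-1$ withstands all bounded delays. The threshold does not depend on how close $r$ is to $1$. For a nonnegative network with two modes, of any size, it is a single step. The result also shows that the convergence rate found in [1] is asymptotically exact, since $\overline\rho(S_L)^{L+1}\to r$ as $L\to\infty$ when $r<1$.

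**Example 3.1 (Two Signed Modes).** Let $S$ consist of
$$A_1=\frac12\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad A_2=\frac12\begin{bmatrix}0&0\\1&1\end{bmatrix}.$$
Here $r(S)=1$ and $N=4$. Appendix A shows that this network is stable under all switching and all time-varying delays of length at most $2$. Now alternate the modes, delay both self-interactions by $3$, and leave the other interactions undelayed. The network then has the periodic orbit $(1,0),(0,1),(-1,0),(0,-1),\dots$.

### 3.1. Application: Nonlinear Networks with Monotone Interactions

A nonlinear network can be stable under all delays even though its Lipschitz matrices fail the test. The threshold nevertheless survives for a large class of networks. We say that $M$ has *monotone interactions* if, for each $F\in M$ and all $i,j$, the function $F_i$ is either nondecreasing in $x_j$ throughout $X$ or nonincreasing in $x_j$ throughout $X$.

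**Theorem 2 (The Threshold for Nonlinear Networks).** *Let $X$ be a product of $n$ compact intervals. Let $M$ consist of at most $m$ continuous maps $X\to X$ with monotone interactions and a shared fixed point $\mathbf x^*$. Put $N=p$ if all interactions are nondecreasing and $N=2p$ otherwise. Then exactly one of the following holds.*

*(i) Every solution of (1) in $X$ tends to $\mathbf x^*$, for all switching and all delays, possibly unbounded, with $k-d_{ij}^{(k)}\to\infty$.*

*(ii) There is an $N$-periodic $(N-1)$-orbit other than the constant orbit $\mathbf x^*$.*

The theorem applies to Cohen–Grossberg modes $F_i(\mathbf x)=(1-\epsilon)x_i+\sum_jW_{ij}\tanh x_j$ with $0<\epsilon\le1$ and $W_{ii}\ge0$, since these map all large cubes into themselves.

**Example 3.2 (A Switched Cohen–Grossberg Network).** Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and take the three modes
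$$\mathbf x\mapsto\tfrac25(\tanh x_1+\tanh x_2+\tanh x_3)\,\mathbf e_c,\qquad c=1,2,3.$$
If $L\le1$, a window eventually has at most two nonzero entries. Each new state then has norm at most $4/5$ of the norm of the preceding window, so all orbits tend to $\mathbf 0$. At the threshold $L=2$ there is a periodic orbit $b\mathbf e_1,b\mathbf e_2,b\mathbf e_3,\dots$, where $b=\frac65\tanh b\approx0.79$.

## 4. Networks with Delays Below the Threshold

Below the threshold an $L$-stable network can have row radius greater than one. The next result says how much greater. Split $N$ into $L+1$ positive integers $n_1,\dots,n_{L+1}$ that differ from one another by at most one, and set
$$\Phi(N,L)=\prod_{h=1}^{L+1}n_h^{\,n_h/N}.$$

**Main Result 2 (Conservatism of the Test).** *Let $L\le N-1$, and in the signed case let $L\ge1$. If $S$ is $L$-stable, then*
$$r(S)<\Phi(N,L)\le\frac{2}{e\ln2}\cdot\frac{N}{L+1}<1.062\,\frac N{L+1}.$$
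*If $L+1$ divides $N$, then $\Phi(N,L)=N/(L+1)$.*

*Conversely, in the nonnegative case, for all $n$ and $m$, every positive number below $N/(L+1)$ is the row radius of an $L$-stable set. In the signed case the same holds for every positive number below $2m/(L+1)$, provided $n$ is sufficiently large.*

For nonnegative modes and $L=0$ this is the Blondel–Nesterov bound. For signed modes and $L=0$ no bound exists, because a nilpotent matrix can have arbitrarily large row radius. One step of delay removes this obstruction: every $1$-stable set of real matrices satisfies $r(S)<\min(n,m)$.

**Example 4.1 (Six Nonnegative Modes).** For $m=6$ and $n\ge6$ we obtain the following values, with $\Phi$ rounded up.

| Delay bound $L$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|
| No $L$-stable set has row radius at least | 6 | 3 | 2 | 1.588 | 1.260 | 1 |
| $L$-stable sets attain every row radius below | 6 | 3 | 2 | 1.5 | 1.2 | 1 |

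## 5. Analytical and Computational Considerations

Increasing $L$ increases both the number and the size of the matrices in $S_L$, so one might expect the stability problem to become harder. At the threshold, however, it becomes a linear program. The next result shows that this happens at no shorter delay.

**Main Result 3 (Complexity Dichotomy).** *Fix $m\ge2$ and $L\ge0$. Let $L^*=m-1$ in the nonnegative case and $L^*=2m-1$ in the signed case. The input is a set $S$ of at most $m$ rational square matrices of a common, arbitrary size.*

*(i) If $L\ge L^*$, then both $\overline\rho(S_L)<1$ and $\overline\rho(S_L)\le1$ can be decided in polynomial time.*

*(ii) If $L<L^*$, then it is undecidable whether $\overline\rho(S_L)\le1$, it is undecidable whether all $L$-orbits are bounded, and it is coNP-hard to decide whether $\overline\rho(S_L)<1$.*

For example, for pairs of rational matrices the existence of an exponentially growing orbit is undecidable when $L=0$, $1$ or $2$. It is decidable in polynomial time when $L\ge3$.

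The case $L=0$ of part (ii) is known [11, 12, 13]. Those reductions do not carry over directly, since delays let each interaction choose for itself which recent mode to listen to. We therefore build a network in which most positions of each window are needed to sustain a collection of timers. An orbit that tries to exploit the delays must neglect a timer, and it loses more than it gains.

## 6. Conclusion

For linear networks with a separate delay on each interaction, the row-independence closure gives the exact criterion for stability under all bounded delays, and delays of length $N-1$ already realize it. In particular, every linear switched network that fails the test has a delayed version that is not asymptotically stable. For this class of networks, that answers a question raised in the conclusion of [1].

Several questions are not settled here. When $L+1$ does not divide $N$, the two bounds in Main Result 2 differ by up to $6.2\%$. In the signed case we show sharpness of that result only for large $n$. For the strict inequality $\overline\rho(S_L)<1$ below the threshold we prove only coNP-hardness. Our destabilizing orbits use different delays on different interactions, so they say nothing about networks with one common delay. Finally, we do not know whether some form of Theorem 2 holds without monotone interactions.

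## 7. Appendix

We write $w=L+1$ for the length of a window and call $\ell_{ij}=d_{ij}+1\in\{1,\dots,w\}$ a *lag*. At time $k$, element $i$ *reads* the value $x_j^{k-\ell_{ij}}$. Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector.

In Appendices A and B we fix $B=[b_{ij}]\in RI(S)$ with $\rho(|B|)=r=r(S)$. The rows of $B$ come from at most $p$ modes. We can therefore list modes $A_1,\dots,A_p$, with repetitions allowed, and choose $c(i)\in\{1,\dots,p\}$ so that $B$ and $A_{c(i)}$ have the same $i$th row.

### 7.1. Appendix A

We begin with the results of Section 3.

**Proof of Main Result 1.** *Upper bounds.* Let $\lambda>r$ and take $\mathbf v$ from Theorem 1(i). In the norm $\max_i|x_i|/v_i$, each new state is at most $\lambda$ times the largest of the previous $w$ states. Hence $\overline\rho(S_L)\le\max(\lambda,\lambda^{1/w})$. Now let $\lambda$ decrease to $r$.

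*Lower bounds.* We may assume $r>0$. Use the mode $A_c$ at all times $k\equiv c\pmod p$. Let $\varepsilon_{ij}=1$ if $b_{ij}<0$ and $\varepsilon_{ij}=0$ otherwise. Fix an integer $a$ with $0\le a\le w-N$, and choose the constant lags
$$\ell_{ij}\in\{a+1,\dots,a+N\},\qquad \ell_{ij}\equiv c(i)-c(j)+p\,\varepsilon_{ij}\pmod N.$$
For $z>0$ let $C(z)=[\,|b_{ij}|z^{-\ell_{ij}}]$. Its spectral radius is continuous in $z$ and lies between $rz^{-a-1}$ and $rz^{-a-N}$. Hence $\rho(C(z))=1$ for some $z$ between $r^{1/(a+1)}$ and $r^{1/(a+N)}$. By the Perron–Frobenius theorem, $C(z)\mathbf v=\mathbf v$ for some nonzero $\mathbf v\ge0$.

Let $\kappa=1$ in the nonnegative case and $\kappa=-1$ in the signed case. Choose an initial window on which
$$x_i^k=\kappa^{q}z^kv_i\qquad\text{whenever } k=c(i)+qp,\ q\in\mathbb Z.\tag{2}$$
We claim that (2) holds at all times. If $k=c(i)+qp$, then $k-\ell_{ij}\equiv c(j)+(q-\varepsilon_{ij})p\pmod N$. By induction,
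$$x_i^k=\sum_jb_{ij}\,\kappa^{q-\varepsilon_{ij}}z^{k-\ell_{ij}}v_j=\kappa^qz^k\,(C(z)\mathbf v)_i=\kappa^qz^kv_i .$$
Thus $\overline\rho(S_L)\ge z$. If $r\le1$, take $a=w-N$, which gives $z\ge r^{1/(L+2-N)}$. If $r\ge1$, take $a=0$. Then $z\ge r^{1/N}\ge1$, the delays are at most $N-1$, and the orbit does not tend to $\mathbf 0$.

*Sharpness.* Each example below has row radius $1$, so it is not $(N-1)$-stable. It can be enlarged to size $n$ by adding zero rows and columns.

In the nonnegative case take the $p\times p$ matrices
$$U=\{\tfrac1p\,\mathbf e_c\mathbf 1^T:1\le c\le p\}.$$
Every state $\mathbf x^k$ with $k\ge1$ has at most one nonzero entry. Therefore
$$\|\mathbf x^{k+1}\|\le\frac wp\,\|\mathbf X^k\|\qquad(k\ge w),\tag{3}$$
and $U$ is $L$-stable when $w<p$.

In the signed case with $p=1$, take the nilpotent matrix $\frac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$. For $p\ge2$, let $B$ be the $p\times p$ matrix with $b_{12}=-1/p$ and all other entries $1/p$. Let $A_c$ agree with $B$ in row $c$ and vanish elsewhere. For $p=2$ this is Example 3.1.

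Let $w=2p-1$ and $k\ge w$, and scale so that $\|\mathbf X^k\|=1$. All later entries lie in $[-1,1]$. Call a pair $(j,s)$ with $s=\pm1$ *deficient* at a given time if $sx_j<1$ throughout the window at that time. The window $\mathbf X^k$ has fewer than $2p$ nonzero entries, so some pair $(j,s)$ is deficient at time $k$.

A new entry can have absolute value $1$ only if every value it reads has absolute value $1$ and the appropriate sign. Since $b_{jj}>0$, a deficient pair stays deficient. For the same reason, if $(j,s)$ is deficient, then $(i,s\operatorname{sgn}b_{ij})$ is deficient $w$ steps later. So $(2,s)$, $(1,-s)$ and $(2,-s)$ become deficient in turn, and after that all pairs do. Hence $\|\mathbf X^{k+4w}\|<1$.

The possible windows $\mathbf X^k$ form a compact set, and there are finitely many choices of modes and lags over $4w$ steps. The contraction is therefore uniform, and the set is $(2p-2)$-stable. ∎

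The next proof starts from the nested boxes of Bertsekas' asynchronous convergence theorem (see [5]).

**Proof of Theorem 2.** Clearly (i) and (ii) cannot both hold. For a closed box $Y\subseteq X$, let $\mathcal H(Y)$ be the smallest box containing $F(Y)$ for every $F\in M$. The boxes $\mathcal H^q(X)$ decrease and contain $\mathbf x^*$. By uniform continuity, their intersection $Y=\prod_i[a_i,b_i]$ satisfies $\mathcal H(Y)=Y$.

Suppose a solution as in (i) eventually stays in $\mathcal H^q(X)$. Then it eventually reads only values from that box, so it eventually stays in $\mathcal H^{q+1}(X)$. Hence (i) holds if $Y=\{\mathbf x^*\}$.

Now suppose $Y\ne\{\mathbf x^*\}$. Since the interactions are monotone, each $F_i$ attains its extreme values on $Y$ at corners. For each pair $(i,+)$ choose a mode and a corner at which the $i$th component equals $b_i$. For each pair $(i,-)$ do the same with $a_i$.

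At most $p$ different modes are chosen for each sign. We can therefore assign the pairs $(i,+)$ to the residues $1,\dots,p$ modulo $2p$, and the pairs $(i,-)$ to the residues $p+1,\dots,2p$, so that pairs with the same residue have the same mode. Use that mode at that residue, and any mode at an unused residue.

Suppose that in the current window each element $j$ equals $b_j$ at the residue of $(j,+)$ and $a_j$ at the residue of $(j,-)$. Then any corner of $Y$ can be read with lags at most $2p$. Let element $i$ read the chosen corners at its two residues, and the corner $\mathbf b=(b_1,\dots,b_n)$ at all other residues. This reproduces the same endpoint values. It gives a $2p$-periodic orbit in which element $i$ visits both $a_i$ and $b_i$, so (ii) holds.

If all interactions are nondecreasing, we may choose the corner $\mathbf b$ for every $(i,+)$ and the corner $\mathbf a=(a_1,\dots,a_n)$ for every $(i,-)$. One of these two corners differs from $\mathbf x^*$. Using only that corner and its $p$ residues gives a $p$-periodic orbit with lags at most $p$. ∎

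### 7.2. Appendix B

The proof of Main Result 2 averages over random switching, as Blondel and Nesterov [3] average the modes in the undelayed case. It also uses Kingman's inequality [17]: *the spectral radius of the entrywise geometric mean of finitely many nonnegative matrices is at most the geometric mean of their spectral radii.*

**Proof of Main Result 2.** Suppose $r\ge\Phi=\Phi(N,L)$. We show that $S$ is not $L$-stable.

Let $\Sigma=\{1\}$ in the nonnegative case and $\Sigma=\{1,-1\}$ in the signed case. For a matrix $A=[a_{ij}]$, define a nonnegative matrix $\widehat A$, indexed by $\{1,\dots,n\}\times\Sigma$, by
$$\widehat A_{(i,s),(j,s')}=\max(ss'a_{ij},0).$$
A Perron vector of $|B|$, repeated once for each sign, is an eigenvector of $\widehat B$ with eigenvalue $r$. Hence $\rho(\widehat B)\ge r$.

*Step 1: Choosing a schedule.* Call the $N$ pairs $(c,s)\in\{1,\dots,p\}\times\Sigma$ *tokens*. List them so that tokens with the same $c$ are adjacent, and assign the token in position $q$ to the residue $q$ modulo $w$. The numbers $n_h$ of tokens with residue $h$ are those in the definition of $\Phi$. In the signed case $(c,1)$ and $(c,-1)$ receive different residues, because $w\ge2$.

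Let $g(i,s)$ be the residue of the token $(c(i),s)$, and let $\Lambda$ be the diagonal matrix with entries $1/n_{g(i,s)}$. Over all admissible lists, each token occupies each position equally often. So the entrywise geometric mean of the matrices $\Lambda\widehat B$ is $\Phi^{-1}\widehat B$. By Kingman's inequality, some list has $\rho(\Lambda\widehat B)\ge r/\Phi\ge1$. Fix such a list.

*Step 2: A random orbit.* At each time $k$, independently of the past, choose a token $(c,\cdot)$ uniformly among those with residue $k$, and use the mode $A_c=[a_{ij}]$. For each $i$ there is at most one $s$ with $k\equiv g(i,s)\pmod w$. If there is one, and $a_{ij}\neq0$, choose the lag with
$$k-\ell_{ij}\equiv g(j,\,s\operatorname{sgn}a_{ij})\pmod w.$$
Set all other lags equal to $1$.

Let $C$ be the matrix whose row $(i,s)$ is the average of row $(i,s)$ of $\widehat{A_c}$ over the tokens $(c,\cdot)$ with residue $g(i,s)$. One of these tokens is $(c(i),s)$, so $C\ge\Lambda\widehat B$. Thus $\rho(C)\ge1$, and $C\mathbf v\ge\mathbf v$ for some nonzero $\mathbf v\ge0$.

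Start from a window with $x_i^k=s\,v_{(i,s)}$ whenever $k\equiv g(i,s)$. By independence and induction,
$$s\,\mathbb E[x_i^k]\ge(C\mathbf v)_{(i,s)}\ge v_{(i,s)}\qquad\text{for all } k\ge1\text{ with } k\equiv g(i,s).$$
If $S$ were $L$-stable, all orbits from this window would tend to $\mathbf 0$ uniformly, and so would their expectation. Hence $S$ is not $L$-stable.

*Step 3: The size of $\Phi$.* Let $x=N/w$ and $q=\lfloor x\rfloor$. Let $\psi$ be the affine function that agrees with $t\ln t$ at $t=q$ and $t=q+1$. Then $\ln\Phi=\psi(x)/x$, so $\Phi=x$ if $x$ is an integer.

If $q=1$, then $\ln(\Phi/x)=2\ln2\,(1-1/x)-\ln x$. This is largest at $x=2\ln 2$, where it equals $\ln\frac{2}{e\ln2}=0.0596\ldots$. If $q\ge2$, the interpolation error $\psi(x)-x\ln x$ is at most $1/(8q)$. So $\ln(\Phi/x)\le1/32$, which is smaller.

*Step 4: The converse.* In the nonnegative case, the set $r_0U$ has row radius $r_0$. By the argument for (3), it is $L$-stable if $r_0<p/w$.

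In the signed case let $r_0<2m/w$. Let $H$ be a Hadamard matrix of order $\nu$, so that its entries are $\pm1$ and $H^TH=\nu I$. Such a matrix exists whenever $\nu$ is a power of $2$. Divide $m\nu$ elements into $m$ blocks. Let mode $c$ have $c$th block row $\frac{r_0}{m\nu}[H\ \cdots\ H]$ and vanish elsewhere. This set has row radius $r_0$, and each state after time $0$ has at most one nonzero block. Let
$$\mathcal B=\{\mathbf y+\mathbf z\in\mathbb R^\nu:\|\mathbf y\|\le1,\ \|\mathbf z\|_2\le1\},$$
which is the unit ball of a norm. Every $\mathbf x\in\mathcal B$ satisfies $\|\mathbf x\|_1\le\nu+\sqrt\nu$ and $\|\mathbf x\|_2\le\sqrt\nu+1$.

Consider a window at a time $k\ge w$ whose blocks all lie in $\mathcal B$, and suppose mode $c$ produced $q_c$ of its states. We claim that the contribution of block $c$ to the next state, without the factor $r_0/m$, lies in $\frac{q_c}2(1+2\nu^{-1/2})\mathcal B$. This is clear if $q_c=0$.

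If $q_c=1$, let $\mathbf x$ be the block that mode $c$ produced. Each value read is $x_j$ or $0$, so entry $i$ of the contribution has the form
$$\frac1{2\nu}(H\mathbf x)_i+\frac1{2\nu}\sum_j\pm x_j .$$
The vector of first terms has Euclidean norm at most $\frac12(1+\nu^{-1/2})$. The vector of second terms has maximum norm at most the same number. This proves the claim for $q_c=1$.

If $q_c\ge2$, write the blocks as $\mathbf y^l+\mathbf z^l$ as in the definition of $\mathcal B$. Each entry of the contribution has absolute value at most
$$\frac1\nu\sum_j\Big(1+\sum_l|z_j^l|\Big)\le1+q_c\nu^{-1/2}\le\frac{q_c}2(1+2\nu^{-1/2}).$$

Since $\sum_cq_c=w$, the new block lies in $\frac{r_0w}{2m}(1+2\nu^{-1/2})\mathcal B$. For large $\nu$ this factor is less than $1$, so the set is $L$-stable. Adding zero rows and columns gives every $n\ge m\nu$. ∎

### 7.3. Appendix C

We divide the proof of Main Result 3 into several lemmas. The first is a standard separation bound.

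**Lemma 1 (Separation from One).** *Let $B$ be a nonnegative $\nu\times\nu$ matrix with $\|B\|\le R$, whose entries are rational with common denominator $\Delta$. If $\rho(B)>1$, then $\rho(B)\ge1+(\Delta(R+1))^{-\nu}$.*

**Proof.** The product of the nonzero eigenvalues of the integer matrix $\Delta(B-I)$ is a nonzero integer. One of these eigenvalues is $\Delta(\rho(B)-1)$, and each of the others has modulus at most $\Delta(R+1)$. ∎

As in [12], we reduce from probabilistic automata. An *automaton* consists of a probability row vector $\alpha^*$, row-stochastic matrices $Q_1,\dots,Q_K$, and a column vector $\beta^*$ with entries in $[-1,1]$, all rational. It *accepts* a word $v=v_1\cdots v_l$ if $\alpha^*Q_v\beta^*>0$, where $Q_v=Q_{v_1}\cdots Q_{v_l}$. *It is undecidable whether a given automaton accepts some word* [13, 18]. This is the usual emptiness problem, with the cutpoint subtracted from the acceptance vector.

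The last step of the next proof is a device due to Turakainen [19].

**Lemma 2 (Binary Encoding).** *Fix a rational $\theta\in(0,1)$. From an automaton one can compute in polynomial time a probability row vector $\alpha$, row-stochastic matrices $P_0,P_1$ with*
$$P_0\le(1+\theta)P_1,\qquad P_1\le(1+\theta)P_0,\tag{4}$$
*and a vector $\beta$ with entries in $[-1,1]$, such that $f(v)=\alpha P_v\beta$ has the following properties.*

*(a) If the automaton accepts no word, then $f\le0$ on all binary words.*

*(b) If it accepts a word of length $l$, there is a two-sided binary sequence $\omega$ of period at most $(K+1)(l+1)$ such that $f\ge0$ on all finite factors of $\omega$ and $f>0$ on one of them.*

**Proof.** Let $\chi(j)=0^j1$ for $0\le j\le K$. Encode a word $v$ as $1\,\chi(0)\chi(v_1)\cdots\chi(v_l)\chi(0)$. A deterministic automaton with $O(K)$ states recognizes the code words and identifies each block $\chi(j)$ at its last symbol. Run the given automaton alongside it, applying $Q_j$ when a block $\chi(j)$ with $j\ge1$ is completed and the identity otherwise. Use the final vector $\beta^*$ in the accepting state and $\mathbf 0$ in all other states.

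This gives data $\alpha',P_0',P_1',\beta'$ whose value is $\alpha^*Q_v\beta^*$ on the code of $v$, and $0$ on words that are not code words. The only code word that is a factor of the periodic repetition of $\chi(0)\chi(v_1)\cdots\chi(v_l)$ is the code of $v$. So (a) and (b) hold for these data.

To obtain (4), let $\nu$ be twice their dimension and let $J$ be the $\nu\times\nu$ all-ones matrix. Put
$$\alpha=(\alpha',\mathbf 0),\qquad \beta=\begin{bmatrix}\beta'\\-\beta'\end{bmatrix},\qquad P_\sigma=\frac{J+\theta\,(P'_\sigma\oplus P'_\sigma)}{\nu+\theta}\quad(\sigma=0,1).$$
Vectors whose two halves are opposite are annihilated by $J$, and keep this form under $P'_\sigma\oplus P'_\sigma$. Hence the value of each word is only multiplied by a positive number. ∎

**The network.** Let $w\ge2$. Write $w-1=\mu_1+\dots+\mu_G$ as follows. In the nonnegative case $G=w-1$ and every $\mu_g=1$. In the signed case $G=\lceil(w-1)/2\rceil$ and every $\mu_g\in\{1,2\}$.

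The network has scalar elements $z$ and $h$, scalar *timers* $t_g,t_g'$ for $1\le g\le G$, and blocks $\mathbf u,\mathbf y,\mathbf y'\in\mathbb R^\nu$. Take the data of Lemma 2, with $\theta$ to be chosen in Lemma 3, and put
$$\mathbf b=\mathbf 1+\theta\beta,\qquad Z=\frac{1-\theta}{G}(t_1+\dots+t_G)+\theta\,\alpha(\mathbf y-\mathbf y').$$
In the signed case there is one mode of each *type* $0,\dots,G$. Its nonzero rows are
$$\begin{aligned}
\text{type } g\ge1:\quad& z\leftarrow Z,\qquad t_g\leftarrow\tfrac13(t_g+t_g'+z),\qquad t_g'\leftarrow(-1)^{\mu_g-1}t_g;\\
\text{type } 0:\quad& z\leftarrow-Z,\qquad h\leftarrow z,\qquad \mathbf y\leftarrow\mathbf u,\qquad\mathbf y'\leftarrow\mathbf u,\\
&\mathbf u\leftarrow(1-\theta)\,\mathbf b\,h+\theta\,(P_0\mathbf y-P_1\mathbf y').
\end{aligned}$$
In the nonnegative case we delete $\mathbf y'$ and replace $-Z$ by $Z$. There are then two modes of type $0$, in which the last bracket is replaced by $P_0\mathbf y$ and by $P_1\mathbf y$, respectively.

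Call the resulting set $S$. It has $w+1$ modes in the nonnegative case and $1+\lceil(w-1)/2\rceil$ modes in the signed case. In both cases this number is at most $m$ when $L<L^*$.

We will bound *damped* orbits, in which each term $a_{ij}x_j$ may be multiplied by a factor in $[0,1]$, chosen separately for each $i$, $j$ and time. A time $k\ge w$ is *crowded* if at least two states of $\mathbf X^k$ were produced by modes of type $0$.

**Lemma 3 (Crowded Times Cause a Loss).** *There are $\delta\in(0,1)$ and a rational $\theta\in(0,\frac14]$, independent of the automaton, with $(1+4\theta)^{6w}\le1+\delta$ and the following property. Every damped orbit satisfies $\|\mathbf X^{k+1}\|\le(1+4\theta)\|\mathbf X^k\|$ at all times, and*
$$\|\mathbf X^{k+6w}\|\le(1-\delta)\|\mathbf X^k\|\qquad\text{at every crowded time } k.$$

**Proof.** Let $k$ be crowded and $\|\mathbf X^k\|\le1$. Some type $g\ge1$ occurs fewer than $\mu_g$ times in the window. If $\mu_g=1$, then $t_g=0$ throughout the window. If $\mu_g=2$, then $st_g\le0$ throughout the window for some sign $s$.

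First continue the orbit with $\theta=0$ in the rows above. All absolute row sums are then at most $1$. A new entry can have absolute value $1$ only if every value it reads has absolute value $1$ and the appropriate sign.

Since $t_g$ reads itself, any sign $s$ with $st_g\le0$ on the window gives $st_g<1$ at all later times. If $\mu_g=2$, this implies $-st_g'<1$ after time $k$, and so $-st_g<1$ after time $k+w$. In both cases $|t_g|<1$ after time $k+w$. Following the rows, we get in turn:

- $|z|<1$ after time $k+2w$;
- $|h|<1$ and $|t_1|,\dots,|t_G|<1$ after time $k+3w$;
- $\|\mathbf u\|<1$ and $|t'_1|,\dots,|t'_G|<1$ after time $k+4w$;
- $\|\mathbf y\|,\|\mathbf y'\|<1$ after time $k+5w$.

Hence $\|\mathbf X^{k+6w}\|<1$. The windows, modes, lags and damping factors involved range over a compact set, so $\|\mathbf X^{k+6w}\|\le1-2\delta$ for some $\delta>0$. When $\theta=0$, each triple $(u_i,y_i,y_i')$ receives input only from $h$ and influences no other element. So the $\delta$ obtained for $\nu=1$ works for every automaton.

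Restoring $\theta$ changes each one-step map by at most $4\theta$ in norm. It therefore changes a product of $6w$ such maps by at most $(1+4\theta)^{6w}-1$. Choose $\theta$ so that this is at most $\delta$. ∎

From now on $\delta$ and $\theta$ are fixed as in Lemma 3.

**Lemma 4 (No Accepted Word).** *If the automaton accepts no word, there is a constant $\Gamma$ such that $\|\mathbf X^k\|\le\Gamma\|\mathbf X^0\|$ for all damped orbits and all $k$.*

**Proof.** Define
$$\mathcal C=\{\xi\in\mathbb R^\nu:\ \mathbf 0\le\xi\le(1+\theta)\mathbf 1,\ \ \alpha P_v\xi\le1\text{ for every binary word } v\},$$
where the empty word is included. This set is convex and invariant under $P_0$ and $P_1$. It contains $\mathbf 1$, and by Lemma 2(a) it contains $\mathbf b$. Let $\mathcal K$ be the set of vectors $\mathbf u$ such that
$$-\frac{\xi}{1+\theta}\le s\mathbf u\le\xi\qquad\text{for some sign } s\text{ and some }\xi\in\mathcal C.\tag{5}$$
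Call a state *good* if the following three conditions hold:

- its scalar elements lie in $[-1,1]$;
- $\mathbf u\in\mathcal K$;
- there is $\tilde{\mathbf u}\in\mathcal K$ such that $y_i$ and $y_i'$ lie between $0$ and $\tilde u_i$ for every $i$.

Good states have norm at most $1+\theta$.

*Claim. If $k\ge w$ is not crowded and all states of $\mathbf X^k$ are good, then $\mathbf x^{k+1}$ is good.*

At most one state of the window has nonzero $(h,\mathbf u,\mathbf y,\mathbf y')$. Every damped value read from these elements lies between $0$ and the corresponding value in that state. Let $\tilde{\mathbf u}$ belong to that state, and let $s$ and $\xi$ be as in (5) for $\tilde{\mathbf u}$. If there is no such state, take $\tilde{\mathbf u}=\mathbf 0$.

Let $\hat{\mathbf y},\hat{\mathbf y}'$ be the damped values read by any one row. Then $|\hat y_j-\hat y_j'|\le|\tilde u_j|\le\xi_j$, so $|\alpha(\hat{\mathbf y}-\hat{\mathbf y}')|\le1$. Thus the new $z$ lies in $[-1,1]$, and clearly so do the other scalars. The new $\mathbf y$ and $\mathbf y'$ lie entrywise between $\mathbf 0$ and the old $\mathbf u\in\mathcal K$.

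It remains to check the new $\mathbf u$ when the mode has type $0$. Suppose $s=1$. Then
$$-(P_1)_{ij}\,\xi_j\le(P_0)_{ij}\,\hat y_j-(P_1)_{ij}\,\hat y_j'\le(P_0)_{ij}\,\xi_j .$$
This is immediate if $\tilde u_j\ge0$. If $\tilde u_j<0$, it follows from $|\tilde u_j|\le\xi_j/(1+\theta)$ and (4). For $s=-1$ the same holds with $P_0$ and $P_1$ exchanged in the two bounds. In the nonnegative case we simply have $|P_\sigma\hat{\mathbf y}|\le P_\sigma\xi$.

So in every case there are $\xi^+,\xi^-\in\mathcal C$ such that the bracket in the rows of $\mathbf u$ lies between $-\xi^-$ and $\xi^+$, whatever lags the different rows use. Let $s'$ be a sign with $s'h\ge0$ throughout the window. The new $\mathbf u$ satisfies
$$-\theta\,\xi^{-s'}\le s'\mathbf u\le\xi',\qquad\text{where }\ \xi'=(1-\theta)\mathbf b+\theta\,\xi^{s'}\in\mathcal C.$$
Since $\theta\le\frac14$, we have $\theta(1+\theta)^2\le(1-\theta)^2$. As $\xi'\ge(1-\theta)^2\mathbf 1$, this gives $\theta\xi^{-s'}\le\xi'/(1+\theta)$. Hence $\mathbf u\in\mathcal K$, which proves the claim.

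Now let $\eta=(1+4\theta)^{-w-1}$, and suppose $\|\mathbf X^k\|\le\eta$ at some time $k\ge w$. Through time $k+w$ the norm is at most $1/(1+\theta)$. Every vector of at most this norm lies in $\mathcal K$, by taking $\xi=\mathbf 1$. If none of the times $k,\dots,k+w-1$ is crowded, each new pair $\mathbf y,\mathbf y'$ is read from a single such vector. So all states of $\mathbf X^{k+w}$ are good.

By the claim, the norm therefore stays at most $1+\theta$ up to and including the first crowded time $k'\ge k$, or forever if there is none. By Lemma 3 it stays at most $(1+\theta)(1+\delta)\le3$ for $6w$ further steps, and
$$\|\mathbf X^{k'+6w}\|\le(1-\delta)(1+\theta)\le(1+4\theta)^{1-6w}\le\eta.$$
The argument can now be repeated. By scaling, $\|\mathbf X^k\|\le3\|\mathbf X^w\|/\eta$ for all $k\ge w$, and the lemma follows. ∎

**Lemma 5 (An Accepted Word).** *Suppose the automaton accepts a word. Let $\pi$ be the period of the sequence $\omega$ in Lemma 2(b), and let $T=4\pi w$. Then there is a nonnegative matrix $\Pi$ with $\rho(\Pi)>1$ and*
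$$\overline\rho((\lambda S)_L)^T\ge\lambda^T\rho(\Pi)\qquad\text{for } 0<\lambda\le1.$$
*The matrix $\Pi$ has size at most $nw$ and norm at most $2^T$. Its entries have common denominator $\Delta^T$, where $\Delta$ is a common denominator of the entries of $S$.*

**Proof.** Use type $0$ at the multiples of $w$, and type $g$ at $\mu_g$ of the other residues modulo $w$. Call an entry of $\mathbf x^k$ *active* if its row is nonzero in the mode scheduled for time $k$. Inactive entries vanish, and we also set them to zero in the initial window. Define letters $\sigma_{2j}=\sigma_{2j+1}=\omega_{-j}$ for $j\in\mathbb Z$. The finite words $\sigma_j\sigma_{j-2}\sigma_{j-4}\cdots$ are then exactly the factors of $\omega$.

*Choosing the lags.* In the nonnegative case, use the mode containing $P_{\sigma_j}$ at time $jw$, and let every row read the most recent active values.

In the signed case, the letters are carried by signs. Choose $s_j=\pm1$ with $s_j=(-1)^{\sigma_j}s_{j-2}$. This sequence has period $4\pi$. Prescribe signs for the active entries as follows:

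- $z$ is negative at multiples of $w$ and positive at all other times;
- $t_g$ and $t_g'$ are positive at the first residue of type $g$, and negative at the second if $\mu_g=2$;
- at time $jw$, the element $h$ has sign $s_{j+1}$, the block $\mathbf u$ has sign $s_j$, and $\mathbf y,\mathbf y'$ have sign $s_{j-1}$.

Every window contains both signs of $z$, a positive value of each timer, and a negative value of each timer with $\mu_g=2$. Also, the previous values of $h$ and $\mathbf u$ have the signs that $\mathbf u$ and $\mathbf y,\mathbf y'$ require. So every term not involving $\mathbf y$ or $\mathbf y'$ can read an active value that gives it the sign prescribed for its row.

Of the two terms involving $y_i$ and $y_i'$ in a row, exactly one has the prescribed sign when read at its active time. Read that one there. Read the other at an inactive time, which exists because $w\ge2$. In the rows of $\mathbf u$ at time $jw$, this keeps $P_0\mathbf y$ if $s_j=s_{j-2}$ and keeps $-P_1\mathbf y'$ otherwise. Choose all lags $T$-periodically, and those in the timer rows $w$-periodically.

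In both cases the absolute values of the active entries obey a $T$-periodic linear recursion with nonnegative coefficients, in which
$$|\mathbf u^{jw}|=(1-\theta)\,\mathbf b\,|h^{(j-1)w}|+\theta P_{\sigma_j}|\mathbf u^{(j-2)w}|\qquad(j\ge2).$$
Let $\Pi$ be the matrix of this recursion from time $0$ to time $T$. Its size, norm and denominators are as stated. Replacing $S$ by $\lambda S$ multiplies each coefficient of a one-step map by $\lambda$ or by $1$. This gives the stated inequality.

*Growth.* Let
$$\xi_j=(1-\theta)\sum_{i\ge0}\theta^iP_{\sigma_j}P_{\sigma_{j-2}}\cdots P_{\sigma_{j-2i+2}}\,\mathbf b .$$
These vectors are positive and periodic in $j$. They satisfy $\xi_j=(1-\theta)\mathbf b+\theta P_{\sigma_j}\xi_{j-2}$. By Lemma 2(b),
$$\alpha\xi_j=1+\theta(1-\theta)\sum_{i\ge0}\theta^if(\sigma_j\sigma_{j-2}\cdots\sigma_{j-2i+2})\ge1,$$
with strict inequality for some $j$ in each period.

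Give every active scalar the value $1$. At time $jw$, give $\mathbf u$ the value $\xi_j$ and give $\mathbf y,\mathbf y'$ the value $\xi_{j-1}$. These periodic values satisfy every equation of the recursion except those for $z$. In the equations for $z$ the right side is at least $1$, and it exceeds $1$ at $w$ consecutive positive times.

The true solution with the same initial window $\zeta$ is therefore at least as large as these values, and its $z$ is strictly larger at $w$ consecutive times. At each of its residues, $t_g$ reads $z$ with a fixed lag, so it reads one of these values. It then stays strictly larger than $1$ at that residue, because it also reads itself with lag $w$. Following the rows, every active entry is eventually strictly larger than its periodic value. Thus $\Pi^q\zeta>\zeta>\mathbf 0$ in every entry for some $q$, and $\rho(\Pi)>1$. ∎

We can now complete the proof.

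**Proof of Main Result 3.** (i) Since $L\ge L^*\ge N-1$, Main Result 1 reduces the two questions to $r(S)<1$ and $r(S)\le1$. By Theorem 1(i), $r(S)<\lambda$ holds exactly when the linear program
$$\mathbf v\ge\mathbf 1,\qquad|A|\mathbf v+\mathbf 1\le\lambda\mathbf v\quad(A\in S)$$
is feasible. By Lemma 1, $r(S)\le1$ is equivalent to $r(S)<1+\varepsilon$ for an explicit rational $\varepsilon>0$ of polynomial bit size. Both questions can therefore be decided in polynomial time.

(ii) For $L=0$ the three statements follow from the reductions in [11, 12, 13], which produce pairs of nonnegative rational matrices. Let $1\le L<L^*$ and construct $S$ from an automaton as above. If no word is accepted, then all $L$-orbits are bounded and $\overline\rho(S_L)\le1$, by Lemma 4. If a word is accepted, then $\overline\rho(S_L)>1$ and some $L$-orbit is unbounded, by Lemma 5 and its proof. This proves both undecidability statements.

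For coNP-hardness, take a formula in conjunctive normal form with $l$ variables and $q$ clauses. Let the automaton choose a clause uniformly at random and then read an assignment. Its final value is $\frac1{2q}$ if it has read exactly $l$ letters and the clause is satisfied, and $\frac1{2q}-1$ otherwise. It has polynomial size and accepts exactly the satisfying assignments.

If the formula is satisfiable, the period $T$ in Lemma 5 is at most $T^*=12(l+1)w$. Lemma 1 then gives $\rho(\Pi)\ge1+\varepsilon$, where
$$\varepsilon=\big(\Delta^{T^*}(2^{T^*}+1)\big)^{-nw}.$$
Put $\lambda=1-\varepsilon/(4T^*)$, which can be computed from the formula in polynomial time. In the satisfiable case,
$$\overline\rho((\lambda S)_L)^T\ge(1-\varepsilon/4)(1+\varepsilon)>1.$$

Suppose instead that the formula is unsatisfiable. If $\mathbf x^k$ is an $L$-orbit of $\lambda S$, then $\lambda^{-k/w}\mathbf x^k$ is a damped orbit of $S$, with damping factors $\lambda^{1-\ell_{ij}/w}$. Lemma 4 gives $\overline\rho((\lambda S)_L)\le\lambda^{1/w}<1$. Hence $\lambda S$ is $L$-stable exactly when the formula is unsatisfiable. ∎

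## References

[1] D. Reber and B. Webb. Intrinsic stability: global stability of dynamical networks and switched systems resilient to any type of time-delays. arXiv:1906.04000 (2019).

[2] V. D. Blondel and Yu. Nesterov. Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. *SIAM J. Matrix Anal. Appl.* 31 (2009), 865–876.

[3] V. D. Blondel and Yu. Nesterov. Computationally efficient approximations of the joint spectral radius. *SIAM J. Matrix Anal. Appl.* 27 (2005), 256–272.

[4] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2 (1969), 199–222.

[5] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*, Chapter 6. Prentice Hall, 1989.

[6] Y. Su, A. Bhaya, E. Kaszkurewicz and V. S. Kozyakin. Further results on convergence of asynchronous linear iterations. *Linear Algebra Appl.* 281 (1998), 11–24.

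[7] O. C. Pastravanu and M.-H. Matcovschi. Max-type copositive Lyapunov functions for switching positive linear systems. *Automatica* 50 (2014), 3323–3327.

[8] A. Aleksandrov and O. Mason. Diagonal stability of a class of discrete-time positive switched systems with delay. arXiv:1709.10171 (2017).

[9] C. Carter, J. Murri, D. Reber and B. Webb. Stability of stochastically switched and stochastically time-delayed systems. arXiv:2012.06924 (2020).

[10] Q. Leishman and B. Webb. Delay-independent stability of nonlinear delay differential equations via isospectral reduction. arXiv:2508.16469 (2025).

[11] J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems* 10 (1997), 31–40.

[12] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.* 41 (2000), 135–140.

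[13] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory Comput. Syst.* 36 (2003), 231–245.

[14] R. M. Jungers, A. D'Innocenzo and M. D. Di Benedetto. Modeling, analysis and design of linear systems with switching delays. arXiv:1401.1673 (2014).

[15] I. O. Shevchenko, J. Liu and X. Liu. Uniform stability of continuous-time switched linear systems is undecidable. arXiv:2612.44214.

[16] R. M. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[17] J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math. Oxford* 12 (1961), 283–284.

[18] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[19] P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21 (1969), 303–309.
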